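# Local, Fair and Almost Stable Matching in High-Degree Networks, Truthful in Expectation for All Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable matching faces two classical obstacles: it cannot be computed locally, and no stable mechanism is truthful for both sides of the market. Hirvonen and Ranjbaran gave a fast distributed mechanism that is truthful for one side, assuming that the other side has common preferences with few classes.

We show that in networks of large degree, allowing a small fraction of blocking pairs removes both obstacles, for arbitrary preferences. For every $\varepsilon>0$ there is a constant $D=2^{\operatorname{poly}(1/\varepsilon)}$ and a $D$-round mechanism in the LOCAL model, using $O(\log(1/\varepsilon))$ shared random bits, that is exactly truthful in expectation for every agent. In expectation at most an $\varepsilon$-fraction of the edges block, not counting edges whose endpoints both have degree below $D$. Some exception of this kind is necessary. The network is public, and it may be sparse, irregular and non-bipartite. The mechanism treats all agents symmetrically, and on nearly regular networks it needs no shared randomness.

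## 1 Introduction

A mechanism is an algorithm whose input comes from agents who care about its output. It is truthful if no agent can gain by giving a false input. In a large network we also want it to be local, so that each agent's outcome is decided within a small neighbourhood.

In the stable matching problem, the nodes of a graph are agents and the edges are possible matches. Each agent privately ranks its neighbours. An edge *blocks* a matching if both endpoints would rather have each other than their assigned outcomes, and a matching without blocking edges is *stable*. In a bipartite graph, deferred acceptance [9] finds a stable matching and is truthful for the proposing side [5, 22]. However, no stable mechanism is truthful for both sides [22], and computing a stable matching takes $\Omega(n)$ communication rounds [8].

Hirvonen and Ranjbaran [12] avoid the lower bound by restricting the preferences. If the receiving side ranks agents by a common score with few values, and degrees are bounded, then deferred acceptance is fast. It also stays truthful for the proposers, and ties can be broken fairly. The other known way to be fast is to tolerate a few blocking edges [4, 8, 20]. As pointed out in [12], cutting deferred acceptance short loses truthfulness even for the proposers.

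We show that a local algorithm with few blocking edges can be truthful for *all* agents, which no stable mechanism can be.

### 1.1 Our contribution

Let $G=(V,E)$ be a public graph on $n$ agents with arbitrary private preferences. For $0<\varepsilon\le 1/2$ we will fix a constant $D=2^{O(\varepsilon^{-5}\log(1/\varepsilon))}$. Call an edge *thin* if both its endpoints have degree less than $D$.

**Theorem 1** (Informal, Theorem 4). *There is a fair $D$-round mechanism in the LOCAL model, using $O(\log(1/\varepsilon))$ shared random bits, that is truthful in expectation for all agents. The expected number of blocking edges that are not thin is at most $\varepsilon|E|$.*

Neither the running time nor the degree threshold depends on $n$ or on the maximum degree. A bipartite market has no thin edges if the agents on *one* side have degree at least $D$. In any graph there are at most $Dn/2$ thin edges, so they are negligible when the average degree is large. Proposition 1 shows that they cannot be included in the guarantee.

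The shared bits serve only to separate agents of very different degrees.

**Theorem 2** (Informal, Theorem 3). *If the agents know a bound $\Delta\ge D$ on the maximum degree, then no shared randomness is needed, and the expected number of blocking edges is at most $\varepsilon n\Delta$.*

On a finite tree, stable matching is truthful for everybody. We combine the stable matchings of small subtrees of $G$, using both positive and negative weights so that boundary effects cancel. The main difficulty is that in a sparse network they cancel only for the *average* agent, while truthfulness must hold for *every* agent. Removing the exceptional agents creates new exceptions, and it lets agents influence who is removed. We resolve this with a local exclusion process that uses only the reports of a small random set of agents, who are then excluded themselves.

The results have several limitations. Truthfulness holds in expectation, for every utility function consistent with the ranking, but not for each outcome of the coins. Messages and local computation are unbounded, and the constants are far from practical. As in [12], agents choose their reports but do not interfere with the execution.

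### 1.2 Related work

Floréen, Kaski, Polishchuk and Suomela [8] find almost stable matchings in constant time on bounded-degree bipartite graphs. Ostrovsky and Rosenbaum [20] handle all bipartite graphs in polylogarithmic time, measuring instability by the fraction of blocking edges [6]. Chang and Chatterjee [4] achieve $\varepsilon|E|$ expected blocking edges in $O(\varepsilon^{-4}\log(1/\varepsilon))$ CONGEST rounds with $O(\log(1/\varepsilon))$ shared bits. Their algorithm is much more efficient than ours and needs no degree condition. None of these results gives an incentive guarantee. Local mechanisms with payments are studied in [13].

In the centralised setting, deferred acceptance is approximately truthful for both sides in certain large random markets [14, 16]. Differential privacy gives approximate truthfulness for students when schools are large [15]. The trade-off between stability and two-sided truthfulness has been explored with neural networks [21] and linear programming [23]. Kuwahara and Sugano [17] show that individual rationality together with *group* strategyproofness on both sides forces nearly all pairs to block in the worst case.

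Our proofs are self-contained, but they borrow several ideas:

- Describing truthfulness through menus is standard; see [11].
- Our tree recursion is an instance of the cavity method [2], and its alternating bounds resemble Adachi's iteration [1]. Subtracting edge terms from vertex terms comes from the Bethe approximation [24].
- Excluding the agents used for estimation goes back to random sampling auctions [10]. Mixing in a strictly truthful mechanism to absorb small errors appears in [19].
- Rounding with exact marginals preserves truthfulness [18]. We control the marginals by attenuation, as in [7].
- Section 4 uses shifting [3] and is related to the degree guard of [4].

## 2 Background and definitions

### 2.1 Distributed algorithms

In the LOCAL model, $G$ is also the communication network. Nodes have unique identifiers and exchange messages of any size in synchronous rounds. They can compute freely and toss private coins of any rational bias. Shared random bits are available only where stated. We write $N(u)$ for the set of neighbours of $u$.

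### 2.2 Stable matching

Each agent $u$ has a *list* $L_u$, a strictly ordered subset of $N(u)$ containing its acceptable partners. A *profile* gives a list for each agent. We write $b\succ_u v$ if both $b$ and $v$ are on $L_u$ and $b$ comes first. For a set $A$, let $\operatorname{top}_u(A)$ be the first member of $L_u$ in $A$, if there is one.

An edge $uv$ is *mutual* if $v\in L_u$ and $u\in L_v$. Our mechanisms are *individually rational*, meaning that they use only mutual edges. A mutual edge *blocks* such a matching if each endpoint is unmatched or prefers the other endpoint to its partner.

### 2.3 Mechanism design

An agent may report any list. A utility function is *consistent* with a list if it is positive and decreasing along the list, zero for being unmatched, and at most zero elsewhere. A mechanism is *truthful in expectation* if reporting the true list maximises expected utility, for every agent, every consistent utility function and all reports of the others. It is *fair* if renaming the agents of an instance renames the output distribution in the same way. In particular, a fair mechanism favours neither side of a bipartite market.

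A *fractional rule* assigns a real number $x(uv)$ to each edge at each profile. It has *menu weights* $\nu$ if, for all $u$ and $v\in N(u)$,
$$x(uv)=\sum_{\emptyset\ne A\subseteq N(u)}\nu_u(A)\,\mathbf 1[v=\operatorname{top}_u(A)],$$
where $\nu_u(A)$ may depend on all lists except $L_u$. Menu weights may be negative, and they combine linearly when rules are added or scaled.

**Lemma 1.** *If the edge probabilities of a mechanism have nonnegative menu weights, then it is individually rational and truthful in expectation.*

*Proof.* If $x(uv)>0$, then $v\in L_u$, and symmetrically $u\in L_v$. The expected utility of $u$ is a nonnegative combination of the utilities of the choices $\operatorname{top}_u(A)$. Its report does not affect the coefficients, and the true list maximises each term. ∎

The next statement is Roth's example [22], applied to lotteries.

**Proposition 1.** *On a disjoint union of $4$-cycles, every individually rational mechanism that is truthful in expectation has at least $|E|/8$ expected blocking edges at some profile.*

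*Proof.* Take one cycle $u_1u_2u_3u_4$ and fix all lists outside it. In profile $P$, each $u_i$ lists $u_{i+1}$ and then $u_{i-1}$. For $i=1,2$, let $P_i$ be the same profile except that $u_i$ lists only $u_{i+1}$.

Let $p_i$ be the probability of the edge $u_iu_{i+1}$ at $P_i$. The only stable matching of the cycle at $P_i$ contains this edge. By truthfulness, the edge has probability at least $p_i$ at $P$. The two edges share $u_2$, so $p_1+p_2\le1$.

Now choose $P_1$ or $P_2$ uniformly and independently on every cycle. Each cycle contains a blocking edge with probability at least $1/2$. ∎

## 3 A local mechanism that is truthful for all agents

### 3.1 The basic algorithm

Let $k$ be the smallest power of two that exceeds both $12/\varepsilon$ and a sufficiently large absolute constant. Set
$$K=k^2,\quad \delta=k^{-3},\quad \eta=8^{-K},\quad T=10k^5,\quad B=K^{T+2},\quad M=B^3,\quad D=B^6.$$
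Then $(1-\delta)^{T-2}\le\eta^4$ and $1/B\le\eta^4$. We use without comment that $k$ is large.

A *weighting* assigns to each edge a number $w_{uv}\in[0,1/D]$, independent of the reports, such that $W_u:=\sum_v w_{uv}\le1$ for all $u$. Write $W(U)=\sum_{u\in U}W_u$ and $W=W(V)$.

The algorithm has three phases:

1. Choose a weighting from the graph.
2. Compute a fractional rule with nonnegative menu weights.
3. Scale it by $1-5/k$, and sample a matching with exactly the resulting edge probabilities.

The next two lemmas provide phases 2 and 3. Both constructions are invariant under renaming the agents.

**Lemma 2.** *For every weighting there is a fractional rule $x$, computable deterministically in $O(MT)$ rounds, with the following properties.*

*(a) It has nonnegative menu weights.*

*(b) For all $u$ and $v$, we have $x(uv)\le 2Kw_{uv}$ and $\sum_v x(uv)\le1+2/k$.*

*(c) At every profile there are nonnegative numbers $\theta_u$ and $h(uv)$ with*
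$$\sum_uW_u\theta_u\le\eta W,\qquad \sum_v w_{uv}h(uv)^2\le 2/K\quad\text{for all }u,$$
*such that every mutual edge $uv$ has an endpoint, say $u$, with*
$$\sum_{b\succ_u v}x(ub)\ge 1-1/k-\theta_u-\theta_v-h(uv).$$

**Lemma 3.** *Suppose that $0\le x(uv)\le 2K/D$ and $\sum_vx(uv)\le1-1/k$ for all $u$ and $v$. Using private randomness, in $O(k^4)$ rounds one can sample a matching that contains each edge $e$ with probability exactly $x(e)$.*

Uniform weights give our first result.

**Theorem 3.** *Let $0<\varepsilon\le1/2$, and suppose that the agents know a bound $\Delta\ge D$ on the maximum degree. There is a $D$-round mechanism in the LOCAL model, using only private randomness, that is fair, individually rational and truthful in expectation for all agents. At every profile, the expected number of blocking edges is at most $\varepsilon n\Delta$.*

*Proof.* Use $w_{uv}=1/\Delta$. By (b), the scaled rule satisfies the assumptions of Lemma 3. Lemma 1 gives truthfulness and individual rationality. The running time is $O(MT+k^4)\le D$.

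An edge does not block if one endpoint has a better partner. So (c) gives
$$\Pr[uv\text{ blocks}]\le 6/k+\theta_u+\theta_v+h(uv).\tag{1}$$
Summed over the edges, the $\theta$-terms contribute $\Delta\sum_uW_u\theta_u\le\eta n\Delta$. By Cauchy–Schwarz, $\sum_vh(uv)\le\sqrt2\,\Delta/k$ for each $u$. The total is at most $(4/k+\eta)n\Delta\le\varepsilon n\Delta$. ∎

We prove Lemma 2 next and Lemma 3 in Section 5.

### 3.2 Proof of Lemma 2

We first pad the weighting with dummy agents, who have empty lists and appear on no list. To each agent with $W_u<1$, attach $D$ new dummies by edges of weight $(1-W_u)/D$. Repeat this for the dummies, indefinitely.

Now $w$ is a symmetric stochastic matrix with entries at most $1/D$. A *step* from $a$ picks $b$ with probability $w_{ab}$. Sums over agents, and the quantities $W_u$ and $W$, still refer to real agents only.

#### Matching on trees

Consider a finite tree whose nodes are labelled by agents, with some nodes *marked*. Let $i$ and $j$ be adjacent nodes with labels $a$ and $u$. We say that $i$ *offers* to $j$ if $u\in L_a$ and at least one of the following holds:

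- node $i$ is marked;
- no other neighbour of $i$ with a label $b\succ_a u$ offers to $i$.

This recursion starts at the leaves and uses only the lists on $i$'s side of the edge. An edge is *matched* if its endpoints offer to each other.

An unmarked node has one *menu*: the set of labels of the neighbours that offer to it. The menus of a marked node are the singleton subsets of that set. The definitions give the following fact.

> **(∗)** If the labelling is injective and node $o$ has label $u$, then the menus of $o$ do not depend on $L_u$. Node $o$ is matched exactly to the neighbours labelled $\operatorname{top}_u(A)$, where $A$ ranges over its menus.

A *random labelling from $o\mapsto u$* gives node $o$ the label $u$ and labels the other nodes outwards by independent steps. It also marks each node independently with probability $\delta$. A labelling $\iota$ with $\iota(o)=u$ has probability $w(\iota)=\prod_{ij}w_{\iota(i)\iota(j)}$, where the product is over tree edges. By symmetry of $w$, this expression does not depend on $o$.

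For a tree $\tau$, define
$$X^\tau(uv)=\sum_{\iota\text{ injective}}w(\iota)\Pr_{\text{marks}}[\text{an edge labelled }uv\text{ is matched}].$$
Group the labellings by the position of $u$. By (∗), the rule $X^\tau$ has menu weights
$$\nu^\tau_u(A)=\sum_{o\in\tau}\Pr_{o\mapsto u}[\text{the labelling is injective and }A\text{ is a menu of }o].$$

A *branch of depth $j$* is a complete $(K-1)$-ary rooted tree of depth $j$. Let $\tau_1$ consist of a centre joined to the roots of $K$ branches of depth $T$. Let $\tau_2$ consist of two branches of depth $T$ with their roots joined. Then $\frac K2|\tau_2|<|\tau_1|\le B$. Put
$$X=X^{\tau_1}-\tfrac K2X^{\tau_2},\qquad \nu=\nu^{\tau_1}-\tfrac K2\nu^{\tau_2}.$$

We compare $\nu_u(A)$ with a nonnegative quantity. Let $\mu_u(A)$ be the probability that $A$ is a menu of the centre of $\tau_1$, in a random labelling that gives the centre label $u$. Here injectivity is not required.

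Let $y^j(a\to u)$ be the probability that a randomly labelled branch of depth $j$, with root label $a$, offers to a parent labelled $u$. Set
$$g(s)=\delta+(1-\delta)(1-s)^{K-1},\qquad s^j_a(u)=\sum_{b\succ_a u}w_{ab}\,y^j(b\to a).$$
Then
$$y^0(a\to u)=\mathbf 1[u\in L_a],\qquad y^{j+1}(a\to u)=\mathbf 1[u\in L_a]\,g(s^j_a(u)).\tag{2}$$
On $[0,1]$, both $g$ and $|g'|$ are decreasing, with $\delta\le g\le1$ and $|g'|\le K$.

Define $z^T=|y^{T+1}-y^T|$ and, for $j=T-1,\dots,0$,
$$z^j(a\to u)=|g'(s^j_a(u))|\sum_{b\succ_a u}w_{ab}\,z^{j+1}(b\to a).\tag{3}$$
Let $\zeta=\sum_{j=0}^Tz^j$. Finally, put $\kappa_u(A)=\prod_{a\in A}(Kw_{ua})$, so that
$$\sum_A\kappa_u(A)\le e^K,\qquad \sum_{A\ni v}\kappa_u(A)\le Ke^Kw_{uv}.\tag{4}$$

**Lemma 4.** *Let $a_1,\dots,a_K$ be independent steps from $u$. For nonempty $A\subseteq N(u)$, let $\mathcal E_A$ be the event $A\subseteq\{a_1,\dots,a_K\}$. Then $\Pr[\mathcal E_A]\le\kappa_u(A)$, and*
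$$|\nu_u(A)-\mu_u(A)|\le\eta\,\kappa_u(A)+K\,\mathbb E\big[\mathbf 1_{\mathcal E_A}\,\zeta(a_1\to u)\big].$$

*Proof.* There are at most $K^{|A|}$ ways to choose which steps produce the members of $A$, and each has probability $\prod_{a\in A}w_{ua}$. This proves the first claim.

A set $A$ can be a menu of $o$ only if all its members label neighbours of $o$. Condition on one such placement and expose the other labels outwards. Each repeats an earlier label with probability at most $B/D$. So dropping injectivity changes the term of $o$ by at most $\kappa_u(A)B^2/D$. Dropping it from all terms changes $\nu_u(A)$ by at most $2B^3\kappa_u(A)/D\le\eta\kappa_u(A)$. The centre of $\tau_1$ then contributes exactly $\mu_u(A)$.

For $0\le j\le T$, the tree $\tau_1$ has $K(K-1)^{T-j}$ nodes $o$ at distance $T+1-j$ from its centre $c$. Seen from $o$, node $c$ is the root of a branch of depth $T+1$. Deleting the last level of that branch turns $\tau_1$ into $\tau_2$, with $o$ at depth $T-j$ in one of the two branches. The tree $\tau_2$ has $2(K-1)^{T-j}$ such nodes. Thus the remaining terms of $\nu$ pair up, with equal weights and opposite signs.

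Use the same labels and marks in the two trees of a pair. The menus of $o$ can differ only if the offer reaching $o$ along the path from $c$ differs. Let $d^j(a\to u)$ be the probability of this, given that the offering node has label $a$.

A branch of depth $0$ offers whenever a branch of depth $1$ does, and additional incoming offers can only cancel an outgoing offer. By induction, the events that a branch offers at depths $T$ and $T+1$ are nested. Hence $d^T=z^T$.

For $j<T$, the offering node has one predecessor on the path and $K-2$ side branches of depth $j$. Its offer differs exactly when three conditions hold: it is unmarked, no side branch makes it an offer better than $u$, and the predecessor has a label better than $u$ and a differing offer. Therefore
$$d^j(a\to u)=(1-\delta)(1-s^j_a(u))^{K-2}\sum_{b\succ_au}w_{ab}\,d^{j+1}(b\to a).$$
Comparing with (3) gives $z^j=(K-1)^{T-j}d^j$.

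Let $a_1$ be the label of the neighbour of $o$ on the path. The pairs with index $j$ contribute at most $K\,\mathbb E[\mathbf 1_{\mathcal E_A}z^j(a_1\to u)]$ in absolute value. This also holds when $o$ is a leaf, since $A\subseteq\{a_1\}$ implies $\mathcal E_A$. Sum over $j$. ∎

#### The error is small on average

For a function on ordered pairs, let $\|f\|=\sum w_{au}|f(a\to u)|$, summed over ordered mutual pairs. A subscript $U$ means that a quantity is computed after replacing the lists of the agents in $U$ by empty lists.

**Lemma 5.** *At every profile, $\|y^{t+1}-y^t\|\le2\eta^4W$ for $t\ge T-2$. For every set $U$ of agents,*
$$\|y^T-y_U^T\|\le2\eta^4W+2W(U)/\delta.$$

*Proof.* Call a sequence *admissible* if its terms lie between $0$ and $y^0$ and it satisfies the recurrence in (2) for all $a\notin U$. Both $(y^t)$ and $(y^t_U)$ are admissible. Define another admissible sequence by $\tilde y^0=y^0$ and, for $a\in U$, by
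$$\tilde y^t(a\to u)=\begin{cases}y^0(a\to u)&t\text{ even},\\0&t\text{ odd}.\end{cases}$$

Since $g$ is decreasing, induction on $t$ shows the following. In any admissible sequence, every term of index at least $t$ is at most $\tilde y^t$ if $t$ is even, and at least $\tilde y^t$ if $t$ is odd.

Put $e_t=\|\tilde y^{t+1}-\tilde y^t\|$. Both $y^T$ and $y^T_U$ lie between $\tilde y^{T-1}$ and $\tilde y^T$, so $\|y^T-y_U^T\|\le e_{T-1}$. Also, $\tilde y^{t+2}$ lies between $\tilde y^t$ and $\tilde y^{t+1}$, so $\|\tilde y^{t+2}-\tilde y^t\|=e_t-e_{t+1}$.

Consider
$$\Phi_t=\sum_u\sum_v w_{uv}\,\tilde y^{t+1}(u\to v)\,\tilde y^t(v\to u).$$
Exchanging $u$ and $v$ in $\Phi_t$ and subtracting it from $\Phi_{t+1}$ gives
$$|\Phi_{t+1}-\Phi_t|\le\|\tilde y^{t+2}-\tilde y^t\|=e_t-e_{t+1}.$$

Let $\sigma^t_u=\sum_{v\in L_u}w_{uv}\tilde y^t(v\to u)$. For $u\notin U$, the inner sum in $\Phi_t$, taken in list order, is a left Riemann sum for $\int_0^{\sigma_u^t}g$ with mesh at most $1/D$. Its error is at most $KW_u/D$. For $u\in U$, both the sum and the integral lie in $[0,W_u]$. Hence
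$$\Big|\Phi_t-\sum_u\int_0^{\sigma^t_u}g\Big|\le r,\qquad\text{where } r=KW/D+W(U).$$

The differences $\sigma_u^{t+1}-\sigma_u^t$ all have the same sign, and their absolute values sum to $e_t$. As $g\ge\delta$, we get $|\Phi_{t+1}-\Phi_t|\ge\delta e_t-2r$. Thus $e_{t+1}\le(1-\delta)e_t+2r$, and since $e_0\le W$,
$$e_t\le(1-\delta)^tW+2r/\delta\le2\eta^4W+2W(U)/\delta\qquad\text{for }t\ge T-2.$$
This proves the second claim. The first is the case $U=\emptyset$, where $\tilde y=y$. ∎

Extend the notation by $z^{T+1}=|y^T-y^{T-1}|$ and $z^{T+2}=|y^{T-1}-y^{T-2}|$. The *error at $a$* is
$$Z(a)=\sum_bw_{ab}\sum_{j=1}^{T+1}z^j(b\to a).$$

**Lemma 6.** *At every profile, $\zeta(a\to u)\le KZ(a)$ for all $a$ and $u$, and $\sum_aZ(a)\le\eta^3W$.*

*Proof.* By (2), (3) and $|g'|\le K$,
$$z^j(a\to u)\le K\sum_{b\in L_a}w_{ab}\,z^{j+1}(b\to a)\qquad(0\le j\le T+1).\tag{5}$$
Summing over $j\le T$ gives the first claim.

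Let $m_j=\sum_{a,u}w_{au}z^j(a\to u)y^j(u\to a)$. For $j<T$, equation (3) gives
$$m_j=\sum_a\sum_{b\in L_a}w_{ab}z^{j+1}(b\to a)\sum_{u:\,b\succ_au}|g'(s^j_a(u))|\,w_{au}y^j(u\to a).$$
The innermost sum is a left Riemann sum of the decreasing function $|g'|$ over a subinterval of $[s_a^j(b),1]$, with mesh at most $1/D$. It is therefore at most
$$g(s^j_a(b))-\delta+K/D\le y^{j+1}(a\to b).$$
It follows that $m_j\le m_{j+1}\le\dots\le m_T\le2\eta^4W$, where the last step is Lemma 5.

On mutual pairs $y^j\ge\delta$, so $\|z^j\|\le2\eta^4W/\delta$ for $j\le T$. Lemma 5 gives the same bound for $j=T+1$ and $j=T+2$. By (5),
$$\sum_aZ(a)\le K\sum_{j=1}^{T+1}\|z^{j+1}\|\le 2K(T+1)\eta^4W/\delta\le\eta^3W.\qquad∎$$

#### Making the error small everywhere

The error need not be small at every agent. For example, take a deep $\Delta$-regular tree with weights $1/\Delta$, in which all agents prefer their children to their parent. Near the root, the upward values $y^j$ keep alternating between almost $0$ and almost $1$. We now exclude such agents in a way that no remaining agent can influence.

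**Lemma 7.** *There is a random set $U$ of agents, determined by the profile and by coins independent of it, with the following properties.*

*(P1) Fix the coins and all lists except $L_u$. Whether $u\in U$ does not depend on $L_u$. If $u\notin U$, then the whole set $U$ does not depend on $L_u$.*

*(P2) For every agent $a$, we have $\mathbb E\big[\mathbf 1[a\notin U]\,Z_U(a)\big]\le2\eta$.*

*(P3) We have $\mathbb E\,W(U)\le2\eta^2W$.*

*(P4) Given the coins, whether $u\in U$ depends only on the instance within distance $O(MT)$ of $u$.*

*Proof.* Let $1\le j\le T+1$. By the proof of Lemma 4, $z^j(b\to a)$ is a known constant times the probability of an event in a randomly labelled tree with root label $b$. The constant is $(K-1)^{T-j}$ for $j\le T$ and $1$ for $j=T+1$. The tree has at most $B$ nodes and depth $O(T)$. Deciding the event requires only the name $a$ and the lists of the labels in the tree.

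A *probe* from $b$ samples each of these $T+1$ trees once. It has at most $B^2$ nodes, and its labels and marks do not depend on the reports. For every $a$, it yields an unbiased estimate $\xi(b\to a)\in[0,B]$ of $\sum_{j=1}^{T+1}z^j(b\to a)$.

Start with $U_1=\emptyset$. In stage $m=1,\dots,M$, empty the lists of $U_m$ and do the following.

1. Each agent independently launches a probe with probability $1/D$.
2. For each agent $a$, set $\hat Z_m(a)=D\sum_{b\text{ launching}}w_{ab}\,\xi(b\to a)$.
3. Form $U_{m+1}$ by adding to $U_m$ every agent that occurs in a probe, and every agent $a$ with $\sum_{l\le m}\hat Z_l(a)>\eta M$.

Let $U=U_m$ for a uniformly random $m\in\{1,\dots,M\}$. Each stage has radius $O(T)$, which gives (P4).

If $u$ occurs in a probe before stage $m$, then $u\in U_m$ whatever it reports. Otherwise $L_u$ is never read when computing $U_m$. This gives (P1).

Given the earlier stages, $\hat Z_m(a)$ has mean $Z_{U_m}(a)\le B$ and variance at most $DB^2\sum_bw_{ab}^2\le B^2$. Hence
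$$\mathbb E\max_m\hat Z_m(a)\le\Big(\sum_m\mathbb E\hat Z_m(a)^2\Big)^{1/2}\le B\sqrt{2M}\le\eta M.$$
By step 3, it always holds that
$$\sum_m\mathbf 1[a\notin U_m]\,\hat Z_m(a)\le\eta M+\max_m\hat Z_m(a).$$
The indicator is fixed before stage $m$. Taking expectations and dividing by $M$ gives (P2).

The matrix $w$ is doubly stochastic, so an agent occurs in some probe with probability at most $MB^2/D=1/B$. Lemma 6 applies to the profile of each stage. By Markov's inequality, the expected number of agents that pass the threshold in step 3 is therefore at most $M\eta^3W/(\eta M)=\eta^2W$. Since $W_u\le1$, we get $\mathbb E\,W(U)\le W/B+\eta^2W$, which gives (P3). ∎

The agents never run this random process. They only compute expectations with respect to it, so it needs no shared randomness.

#### The fractional rule

*Proof of Lemma 2.* Take $U$ from Lemma 7 and define
$$\bar X=\mathbb E X_U,\qquad \bar\nu_u=\mathbb E\big[\mathbf 1[u\notin U]\,\nu_{U,u}\big],\qquad \bar\mu_u=\mathbb E\big[\mathbf 1[u\notin U]\,\mu_{U,u}\big].$$
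If $u\in U$, then $X_U$ vanishes on its edges, and otherwise its list is intact. Together with (P1), this shows that $\bar X$ has menu weights $\bar\nu$.

We have $\zeta_U(a\to u)=0$ if $a$ is in $U$ or is a dummy. So Lemma 6 and (P2) give $\mathbb E\,\zeta_U(a\to u)\le2K\eta$ for *every* pair. Put $\beta=3K^2\eta$. By Lemma 4,
$$|\bar\nu_u(A)-\bar\mu_u(A)|\le\beta\kappa_u(A)\qquad\text{for all }u\text{ and }A.\tag{6}$$

For each $u$ and nonempty $A\subseteq N(u)$, consider the unmarked star with centre $u$ and leaves $A$, using the original lists. Let $Y$ be the sum of the matchings of these stars, with weights $\beta\kappa_u(A)$. Our rule is
$$x=\bar X+Y.$$
By (P4), $x(uv)$ is a finite sum determined by the instance within distance $O(MT)$ of the edge.

*(a)* By (∗), the rule $Y$ has nonnegative menu weights. If some member of $A$ does not list $u$, then $\bar\nu_u(A)=0$. Otherwise, the star with centre $u$ and leaves $A$ gives $u$ the menu $A$ with weight $\beta\kappa_u(A)$. By (6), $\bar\nu_u(A)\ge-\beta\kappa_u(A)$. In both cases the total weight is nonnegative.

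*(b)* By (4), $Y(uv)\le2\beta Ke^Kw_{uv}$. With (6), this gives
$$x(uv)\le\sum_A\bar\mu_u(A)\,\mathbf 1[v=\operatorname{top}_u(A)]+3\beta Ke^Kw_{uv}.$$
The last term is at most $w_{uv}/k$. The first term is at most $Kw_{uv}$, because $v$ must label one of the $K$ neighbours of the centre and lies in at most one of its menus. Summed over $v$, the first term is at most the expected number of menus of the centre, which is at most $1+\delta K=1+1/k$.

*(c)* Let $v\in L_u$ and $u\notin U$. The centre is unmarked and receives an offer better than $v$ with probability
$$(1-\delta)\big(1-(1-s^T_{U,u}(v))^K\big)\ge1-\delta-g(s^T_{U,u}(v)).$$
Define
$$\theta_u=\Pr[u\in U]+K\,\mathbb E\sum_{b\in L_u}w_{ub}\,|y^T-y_U^T|(b\to u).$$
Using (4), (6), $|g'|\le K$ and $\delta+\beta e^K\le1/k$, we obtain
$$\sum_{b\succ_uv}x(ub)\ge1-1/k-\theta_u-y^{T+1}(u\to v).\tag{7}$$
By Lemma 5 and (P3),
$$\sum_uW_u\theta_u\le2\eta^2W+K(2\eta^4+4\eta^2/\delta)W\le\eta W.$$

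Put $h(uv)=\min\{y^{T+1}(u\to v),\,y^{T+1}(v\to u)\}$. The required inequality is (7) at the endpoint that attains the minimum. Since $T$ is even, $y^{T+1}\le y^T$. The Riemann sum estimate from Lemma 5 now gives
$$\sum_vw_{uv}h(uv)^2\le\sum_vw_{uv}\,y^{T+1}(u\to v)\,y^T(v\to u)\le\int_0^1g+\frac KD\le\frac2K.\qquad∎$$

## 4 Generalisation to arbitrary degrees

When degrees vary, $n\Delta$ can be much larger than $|E|$. We therefore split the edges into markets with comparable weights, and apply Lemma 2 to each market separately. An agent may take part in many markets. This preserves truthfulness because menu weights add, and we show that it uses little extra capacity.

**Theorem 4.** *Let $0<\varepsilon\le1/2$, and let $D=2^{O(\varepsilon^{-5}\log(1/\varepsilon))}$ be as in Section 3.1. There is a $D$-round mechanism in the LOCAL model, using $O(\log(1/\varepsilon))$ shared random bits, with the following properties on every graph. For each value of the shared bits, it is fair, individually rational and truthful in expectation for all agents. At every profile, the expected number of blocking edges that have an endpoint of degree at least $D$ is at most $\varepsilon|E|$.*

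*Proof.* Let $R=k^3$, and give each non-isolated agent $u$ the *level* $\lfloor\log_R\deg(u)\rfloor$. The shared bits choose a uniformly random residue modulo $k$. Discard all agents whose level has this residue, and discard all thin edges. An edge that is not thin is lost with probability at most $2/k$.

A *band* is a maximal run of consecutive levels that avoids the chosen residue. Degrees within one band differ by a factor of at most $R^k$. Degrees in different bands differ by a factor of more than $R$. Assign each remaining edge to the band of its endpoint of larger degree, and give it the weight
$$w_{uv}=1/\max\{\deg(u),\deg(v)\}\le 1/D.$$
For each band, these weights on its edges, with zero elsewhere, form a weighting. Apply Lemma 2 to all bands in parallel and add the resulting rules. The sum has nonnegative menu weights, and its values are at most $2K/D$.

The total value at $u$ from its own band is at most $1+2/k$. Every other remaining edge at $u$ leads to an agent of degree more than $R\deg(u)$. By (b), these edges together carry at most $2K/R=2/k$. Since $(1-5/k)(1+4/k)\le1-1/k$, we can scale by $1-5/k$ and apply Lemma 3. Truthfulness and individual rationality follow from Lemma 1. Every step is invariant under renaming, so the mechanism is fair.

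Each remaining edge satisfies (1), with the numbers $\theta$ and $h$ of its band. If a band has edge set $E'$ and weights between $w_{\min}$ and $w_{\max}$, then
$$\sum_{uv\in E'}(\theta_u+\theta_v)\le\frac{\sum_uW_u\theta_u}{w_{\min}}\le2\eta|E'|\frac{w_{\max}}{w_{\min}}\le2\eta R^k|E'|\le\frac{|E'|}k.$$

For the $h$-terms, charge each edge to an endpoint of larger degree. The edges charged to $u$ all lie in the band of $u$ and have weight $1/\deg(u)$. By (c) and Cauchy–Schwarz, their $h$-values sum to at most $\sqrt2\deg(u)/k$. Over all agents this is at most $3|E|/k$.

Counting every lost edge that is not thin as blocking, the expected total is at most $(2+6+1+3)|E|/k\le\varepsilon|E|$. ∎

## 5 Fair rounding

It remains to prove Lemma 3. The edge probabilities must be exact, since even a small error could depend on the reports and reward a lie.

*Proof of Lemma 3.* We use $Q=16k^2$ slots. In each slot, every edge $e$ independently becomes a *candidate* with probability $x(e)/4$. A candidate *wins* if no adjacent edge is a candidate in that slot and both its endpoints are still unmatched. A winner in slot $t$ joins the matching with probability $\rho_{e,t}$.

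We choose $\rho_{e,t}$ so that $e$ joins in slot $t$ with probability exactly $x(e)/Q$. This is possible if $e$ wins with probability at least $x(e)/Q$, which we prove by induction on $t$.

By the induction hypothesis, each agent is unmatched before slot $t$ with probability at least $1/k$. We claim that the endpoints of $e=uv$ are both unmatched with probability at least $1/(2k^2)$. The candidates of slot $t$ are independent of the past, and with probability at least $1/2$ no edge adjacent to $e$ is one. So the claim implies that $e$ wins with probability at least $x(e)/(16k^2)$, as needed.

To prove the claim, toss all coins in advance. Let $H$ be the graph of edges that are candidates in some slot. Edges belong to $H$ independently, each with probability at most $p=2KQ/D$, and these probabilities sum to at most $Q$ at each agent.

Explore the ball $C_u$ of radius $Q$ around $u$ in $H$, by revealing the coins of all edges incident to agents at distance less than $Q$. This determines whether $u$ is unmatched before slot $t$. Counting paths gives $\mathbb E|C_u|\le Q^{Q+1}$, and $\Pr[a\in C_u]\le pQ^Q$ for $a\ne u$. So if $C_u$ and $C_v$ are explored in two independent samples of the coins, they intersect with probability at most
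$$2pQ^{2Q+1}=2^{O(k^2\log k)}/D\le1/(2k^2).$$

Form a third sample by using the first sample on the edges revealed from $u$, and the second sample elsewhere. It has the correct distribution, and the exploration from $u$ is unchanged. If the two balls are disjoint, every edge revealed by both explorations is absent from $H$ in both samples. In that case the exploration from $v$ is also unchanged. Thus $u$ and $v$ are both unmatched with probability at least $1/k^2-1/(2k^2)$, which proves the claim.

Summing over the slots, each edge is matched with probability exactly $x(e)$. The number $\rho_{e,t}$ is determined by $x$ and the earlier numbers $\rho$ within distance $O(Q)$ of $e$. Hence the procedure takes $O(Q^2)=O(k^4)$ rounds. Identifiers are used only to collect neighbourhoods and to decide which endpoint tosses the coins of an edge, so they do not affect the output distribution. ∎
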